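\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\JS}{\mathfrak{d}_{\mathrm{JS}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}_T}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof that GAN Learn Ergodic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and complete proof of the theorem of Drygala, Winhart, di Mare
and Gottschalk that generative adversarial networks (GAN), idealized by H\"older
hypothesis spaces and trained on one trajectory of an ergodic system, converge
almost surely to the invariant measure in Jensen-Shannon divergence. The known
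argument rests on compactness of the hypothesis spaces and a uniform law of large
numbers. We use neither. Since the integrands of the loss have a fixed sign, the
empirical and the theoretical loss can be compared through the relative
frequencies of finitely many grid cells. This gives an explicit, deterministic
bound on the divergence, from which the theorem follows by the ordinary law of
large numbers.
\end{abstract}

\begin{keyword}
Generative adversarial networks \sep Ergodicity \sep Jensen-Shannon divergence
\sep Consistency
\end{keyword}

\end{frontmatter}

\section{Introduction}

A simulation of a turbulent flow produces one long, deterministic trajectory,
whereas the quantities of interest are mostly averages with respect to an
invariant measure. As such simulations are expensive, one would like to learn a
sampler for this measure from the trajectory at hand. The generative adversarial
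networks (GAN) of Goodfellow et al.\ \cite{goodfellow} are one way to do so.

Most of the statistical theory of GAN concerns independent data. Biau et al.\
\cite{biau} treated parametric models, and Asatryan et al.\ \cite{asatryan}
proved consistency for infinite dimensional spaces of H\"older generators. Rates
of convergence are found in \cite{asatryan,puchkin} for the Jensen-Shannon
divergence and in \cite{kunkel} for the Wasserstein distance. Drygala et al.\
\cite[Theorem~1]{drygala} replaced independence by ergodicity. Their proof is a
sketch that refers to \cite{asatryan} for details. It bounds the divergence by
the largest difference between empirical and theoretical loss, and controls this
difference by compactness in weakened H\"older topologies. Recently, K\"uhl \&
Gottschalk \cite{kuehl} obtained rates for systems modeled by Young towers. For
consistency under ergodicity alone, they point to the same sketch.

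In this work we prove the theorem of \cite{drygala} without putting any topology
on the hypothesis spaces. We cut the state space into small cubes. After a long
time, the fraction of time spent in each cube equals its measure up to a factor
close to one. The logarithm of a discriminator is negative and nearly constant on
each cube, so the two losses agree up to the same factor and a small additive
error. Applying this twice proves the theorem.

The ingredients have a history. The link between the loss and the Jensen-Shannon
divergence is from \cite{goodfellow}. Testing the minimizer against an exact
generator, and obtaining that generator from Rosenblatt's transformation
\cite{rosenblatt}, follows \cite{asatryan,drygala}. Partitioning the sample space
to handle an equicontinuous family is classical, cf.\ Ranga Rao \cite{rao}. It
underlies the robustness bounds of Xu \& Mannor \cite{xu}, which are the closest
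in method to our argument and were applied to GAN discriminators in \cite{zhang}.
Those bounds are additive and involve an upper bound on the loss. That a sign
condition can replace boundedness in multiplicative estimates is also a familiar
idea, see e.g.\ \cite{mendelson}. Our contribution is to run the minimax argument
on such a multiplicative comparison, together with a determinant estimate that
supplies all the regularity it needs.

\paragraph{Outline}
Section~\ref{sec:method} fixes the setting and contains the theorem and its
proof. Section~\ref{sec:discussion} compares the proof with the earlier one and
notes what else it yields. We conclude in Section~\ref{sec:conclusion}. The exact
generator is constructed in \ref{app:realizability}, so that no result of
\cite{asatryan,drygala} is assumed.

\section{Methodology}
\label{sec:method}

Throughout, $\Omega=[0,1]^d$ carries the Borel $\sigma$-algebra and the Lebesgue
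measure $\lambda$. We write $|\cdot|$ for the maximum norm on $\mathbb{R}^d$,
$\|\cdot\|$ for the induced matrix norm and $J_\phi$ for the Jacobian matrix of a
map $\phi$. We fix an integer $k\geq1$ and $0<\alpha\leq1$. The space
$C^{k,\alpha}$ consists of the maps on $\Omega$ whose derivatives up to order $k$
are continuous up to the boundary, those of order $k$ being $\alpha$-H\"older.

\subsection{Ergodicity}

Let $\{\varphi_t\}_{t\in\mathbb{R}}$ be a measurable flow on $\Omega$ with
invariant probability measure $\mu$, and let $x_0$ be the initial state. The
observation up to time $T$ is described by the probability measure
\[
  \mu_T(A)=\frac1T\int_0^T\mathbf{1}_A(\varphi_t(x_0))\dd t .
\]
For $m\in\mathbb{N}$, let $\cQ_m$ be the partition of $\Omega$ into the $m^d$
products of the intervals $[0,\frac1m),[\frac1m,\frac2m),\dots,[\frac{m-1}m,1]$.
We call its elements cells. Our only assumption on the dynamics is
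\begin{equation}
  \lim_{T\to\infty}\mu_T(Q)=\mu(Q)
  \qquad\text{for all } m\in\mathbb{N},\ Q\in\cQ_m .
  \label{eq:ergodic}
\end{equation}
In \cite{drygala}, ergodicity means that the time average of every square
integrable observable converges to its mean. Condition \eqref{eq:ergodic} is the
special case of the observables $\mathbf{1}_Q$. If ergodicity is instead taken to
mean that invariant sets have measure $0$ or $1$, then Birkhoff's theorem
\cite{birkhoff} gives the limit for each cell for $\mu$-almost every $x_0$. As
there are countably many cells, \eqref{eq:ergodic} then holds for $\mu$-almost
every $x_0$.

\subsection{Foundations of adversarial learning}

Suppose that $\mu$ has a continuous density $f>0$. For a generator
$\phi:\Omega\to\Omega$ and a continuous discriminator $D:\Omega\to(0,1)$, the
theoretical loss is
\begin{equation}
  \cL(\phi,D)=\int\log D\dd\mu+\int\log(1-D\circ\phi)\dd\lambda .
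  \label{eq:loss}
\end{equation}
If the image measure $\phi_*\lambda$ has a continuous density $f_\phi>0$, the
second term equals $\int f_\phi\log(1-D)\dd\lambda$. The Jensen-Shannon
divergence, normalized as in \cite{drygala}, is
\[
  \JS(\mu\|\phi_*\lambda)
  =\int\Big(f\log\frac{2f}{f+f_\phi}+f_\phi\log\frac{2f_\phi}{f+f_\phi}\Big)
  \dd\lambda .
\]
It is a sum of two Kullback-Leibler divergences and hence nonnegative. We need
two facts:
\begin{align}
  \cL\Big(\phi,\frac{f}{f+f_\phi}\Big)&=\JS(\mu\|\phi_*\lambda)-\log4,
  \label{eq:value}\\
  \cL(\phi,D)&\leq-\log4\qquad\text{for all $D$, if } f_\phi=f.
  \label{eq:exact}
\end{align}
The first is the definition of $\JS$ rewritten, and the second follows from
$D(1-D)\leq\frac14$.

\subsection{Learning theory for ergodic systems}

We adopt the setting of \cite{drygala}. The density $f$ is positive on $\Omega$
and belongs to $C^{k,\alpha}$. The generators form the space\footnote{The bound
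$K$ on the inverse is missing from the displayed definition in \cite{drygala}.
A uniform bound on the inverse is part of the definition in \cite{asatryan}, on
which the proof in \cite{drygala} relies.}
\[
  \cH=\big\{\phi:\Omega\to\Omega\text{ bijective}\ \big|\
  \|\phi\|_{C^{k,\alpha}}\leq K,\ \|\phi^{-1}\|_{C^{k,\alpha}}\leq K\big\}.
\]
By the chain rule, the matrix $J_{\phi^{-1}}(x)$ has the inverse
$J_\phi(\phi^{-1}(x))$. Thus the density $f_\phi=|\det J_{\phi^{-1}}|$ of
$\phi_*\lambda$ is continuous and positive. The discriminators form the space
\[
  \cH_D=\Big\{D_{\phi,\phi'}=\frac{f_\phi}{f_\phi+f_{\phi'}}\ \Big|\
  \phi,\phi'\in\cH\Big\}.
\]
As in \cite{drygala}, the constant $K$ is taken so large that
\begin{equation}
  f_{\phi_0}=f\qquad\text{for some }\phi_0\in\cH .
  \label{eq:realizable}
\end{equation}
We show in \ref{app:realizability} that every sufficiently large $K$ has this
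property. From the definition of $\cH$, and the mean value theorem if $k\geq2$,
there is a constant $M=M(d,K)\geq1$ with
\begin{equation}
  \|J_\phi(x)\|\leq M,\qquad
  \|J_{\phi^{-1}}(x)-J_{\phi^{-1}}(y)\|\leq M|x-y|^\alpha
  \qquad(\phi\in\cH,\ x,y\in\Omega).
  \label{eq:M}
\end{equation}

Let $z_1,z_2,\dots$ be independent with law $\lambda$. For $T\geq1$, let $[T]$ be
$T$ rounded to an integer and put
$\lambda_T=\frac1{[T]}\sum_{j=1}^{[T]}\delta_{z_j}$. Replacing $(\mu,\lambda)$ by
$(\mu_T,\lambda_T)$ in \eqref{eq:loss} gives the empirical loss
\[
  \hL(\phi,D)=\frac1T\int_0^T\log D(\varphi_t(x_0))\dd t
  +\frac1{[T]}\sum_{j=1}^{[T]}\log\big(1-D(\phi(z_j))\big).
\]
The learned generator is any $\hat\phi_T\in\cH$ with
\begin{equation}
  \sup_{D\in\cH_D}\hL(\hat\phi_T,D)
  \leq\inf_{\phi\in\cH}\sup_{D\in\cH_D}\hL(\phi,D)+\eta_T,
  \label{eq:estimator}
\end{equation}
where the tolerance $\eta_T\geq0$ tends to zero as $T\to\infty$. The estimator of
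\cite{drygala} is the case $\eta_T=0$, so the following statement contains
\cite[Theorem~1]{drygala}.

\begin{theorem}
\label{thm:main}
In the setting of this section, with probability one with respect to the noise
$(z_j)$,
\[
  \lim_{T\to\infty}\JS(\mu\|\hat\phi_{T*}\lambda)=0 .
\]
\end{theorem}

\begin{proof}
Fix $m\in\mathbb{N}$ and put $\varepsilon=2dM^2(M/m)^\alpha$. Let
$\theta=\theta_{m,T}\in[0,1]$ be the smallest among the ratios
\[
  \frac{\mu_T(Q)}{\mu(Q)},\qquad\frac{\lambda_T(Q)}{\lambda(Q)}
  \qquad(Q\in\cQ_m)
\]
and their reciprocals, with $1/0=\infty$. Note that $\mu(Q)>0$ because $f>0$. We
show below that, on $\cH\times\cH_D$,
\begin{equation}
  \cL\leq\theta\hL+2\varepsilon
  \qquad\text{and}\qquad
  \hL\leq\theta\cL+2\varepsilon .
  \label{eq:compare}
\end{equation}

\emph{Step 1: \eqref{eq:compare} implies the theorem.} By \eqref{eq:realizable},
the discriminator in \eqref{eq:value} is $D_{\phi_0,\phi}\in\cH_D$. Using in turn
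\eqref{eq:value}, \eqref{eq:compare}, \eqref{eq:estimator} and
\eqref{eq:compare}, we get
\begin{align*}
  \JS(\mu\|\hat\phi_{T*}\lambda)-\log4
  =\cL(\hat\phi_T,D_{\phi_0,\hat\phi_T})
  &\leq\theta\sup_{D\in\cH_D}\hL(\hat\phi_T,D)+2\varepsilon\\
  &\leq\theta\sup_{D\in\cH_D}\hL(\phi_0,D)+2\varepsilon+\eta_T\\
  &\leq\theta^2\sup_{D\in\cH_D}\cL(\phi_0,D)+4\varepsilon+\eta_T .
\end{align*}
The last supremum is at most $-\log4$ by \eqref{eq:exact}. Hence
\begin{equation}
  \JS(\mu\|\hat\phi_{T*}\lambda)
  \leq(1-\theta_{m,T}^2)\log4+\frac{8dM^{2+\alpha}}{m^\alpha}+\eta_T .
  \label{eq:bound}
\end{equation}
By the strong law of large numbers, almost surely $\lambda_T(Q)\to\lambda(Q)$ for
all of the countably many cells. On this event, \eqref{eq:ergodic} gives
$\theta_{m,T}\to1$ for each $m$, since $\cQ_m$ is finite. Now let $T\to\infty$
and then $m\to\infty$ in \eqref{eq:bound}.

\emph{Step 2: both integrands of the loss vary by at most $\varepsilon$ on each
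cell.} Let $\phi\in\cH$ and $x,y\in\Omega$, and put $A=J_{\phi^{-1}}(x)$,
$B=J_{\phi^{-1}}(y)$ and $s=dM^2|x-y|^\alpha$. A determinant is the product of
$d$ eigenvalues, each bounded in modulus by the matrix norm. As
$A^{-1}=J_\phi(\phi^{-1}(x))$, we obtain from \eqref{eq:M}
\begin{equation}
  \frac{f_\phi(y)}{f_\phi(x)}=\big|\det\big(I+A^{-1}(B-A)\big)\big|
  \leq\big(1+M^2|x-y|^\alpha\big)^d\leq e^s .
  \label{eq:det}
\end{equation}
The same holds with $x$ and $y$ exchanged. So the numerator and the denominator
of any $D\in\cH_D$ each change by a factor in $[e^{-s},e^s]$ between $x$ and $y$,
and
\[
  |\log D(x)-\log D(y)|\leq2dM^2|x-y|^\alpha .
\]
This also applies to $1-D$, because $1-D_{\phi,\phi'}=D_{\phi',\phi}$. Two points
of one cell are at distance at most $1/m\leq M/m$, and by \eqref{eq:M} their
images under any $\phi\in\cH$ are at distance at most $M/m$. Thus $\log D$ and
$\log(1-D\circ\phi)$ vary by at most $\varepsilon$ on the cell.

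\emph{Step 3: proof of \eqref{eq:compare}.} Let $h\leq0$ be measurable and vary
by at most $\varepsilon$ on each $Q\in\cQ_m$. If $\nu,\nu'$ are probability
measures with $\nu(Q)\geq\theta\nu'(Q)$ for all $Q\in\cQ_m$, then
\begin{equation}
  \int h\dd\nu\leq\sum_{Q\in\cQ_m}\nu(Q)\sup_Qh
  \leq\theta\sum_{Q\in\cQ_m}\nu'(Q)\sup_Qh
  \leq\theta\int h\dd\nu'+\varepsilon,
  \label{eq:cells}
\end{equation}
where the middle inequality uses $h\leq0$. Apply this to $h=\log D$ with
$(\nu,\nu')=(\mu,\mu_T)$ and to $h=\log(1-D\circ\phi)$ with
$(\nu,\nu')=(\lambda,\lambda_T)$. The sum is the first inequality in
\eqref{eq:compare}. Exchanging $\nu$ and $\nu'$ gives the second.
\end{proof}

\section{Discussion of the result}
\label{sec:discussion}

\subsection{Comparison of the proofs}

Our proof and that of \cite{drygala} both use an exact generator $\phi_0$ and the
fact that $\hat\phi_T$ performs at least as well as $\phi_0$ on the data. They
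differ in the passage between $\hL$ and $\cL$, which is where the work lies. In
\cite{drygala}, completed by \cite{asatryan}, this passage is the statement
$\sup_{\phi,D}|\cL-\hL|\to0$. Its proof uses
\begin{enumerate}
\item the compact embedding of $C^{k,\alpha}$ into $C^{k,\alpha'}$ for
  $\alpha'<\alpha$;
\item compactness of $\cH$ and $\cH_D$ in such weaker topologies, which involves
  the behavior of inverses under limits in H\"older spaces;
\item uniform upper and lower bounds on the densities, to keep $D$ away from $0$
  and $1$, and continuity of the loss in $(\phi,D)$;
\item the uniform law of large numbers on compact spaces, for the noise term;
\item a separate equicontinuity argument, for the trajectory term.
\end{enumerate}
All five are replaced by the two displayed inequalities \eqref{eq:det} and
\eqref{eq:cells}, and noise and trajectory are handled by the same estimate.

One could also shorten the earlier proof by quoting that weak convergence of
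measures is uniform on bounded equicontinuous families \cite{rao}. This moves the
difficulty into the quoted theorem. Inequality \eqref{eq:cells} asks for less
than uniform convergence. For example, it holds with $\varepsilon=0$ for all the
functions $h=-c\mathbf{1}_Q$, $c>0$, although the supremum of
$|\int h\dd\mu_T-\int h\dd\mu|$ over them is infinite whenever
$\mu_T(Q)\neq\mu(Q)$. A multiplicative error is enough for us because, in the
end, it only multiplies the number $\log4$.

\subsection{Generalization to other training data}

The derivation of \eqref{eq:bound} is deterministic and valid for arbitrary
probability measures $\mu_T$ and $\lambda_T$ on $\Omega$. The conclusion of
Theorem~\ref{thm:main} therefore holds whenever their cell probabilities converge
to those of $\mu$ and $\lambda$. Under this condition it covers snapshots taken
at discrete times, projections of a flow on a larger state space, and
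deterministic latent points.

The exceptional null set is determined by the sequence $(z_j)$ alone. It is the
same for all flows, all initial states satisfying \eqref{eq:ergodic}, all
admissible $K$ and all choices of $\hat\phi_T$, which need not be measurable.
Nor does one need to know that the infimum in \eqref{eq:estimator} is attained.
It lies in $[-\log4,0]$, since $D_{\phi,\phi}=\frac12$, so a generator satisfying
\eqref{eq:estimator} exists for every $\eta_T>0$.

\section{Conclusion and outlook}
\label{sec:conclusion}

We have derived the consistency of adversarial learning for ergodic systems from
the inequality \eqref{eq:bound}, in which the dynamics enters only through the
time spent in finitely many cubes. Any quantitative information on these times
can be inserted into \eqref{eq:bound}. However, the grid has $m^d$ cells and the
argument ignores smoothness beyond $C^{1,\alpha}$, so it does not replace the
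rates obtained under stronger hypotheses in \cite{asatryan,puchkin,kuehl}. As in
\cite{drygala}, the invariant measure must have a positive H\"older density.
Singular measures on strange attractors have to be regularized first.

\appendix
\section{Construction of an exact generator}
\label{app:realizability}

We construct a bijection $\phi_0$ of $\Omega$ with
$\phi_0,\phi_0^{-1}\in C^{k,\alpha}$ and $\det J_{\phi_0^{-1}}=f$. Then
\eqref{eq:realizable} holds as soon as $K$ is at least the larger of the two
norms. The map is Rosenblatt's \cite{rosenblatt}, and its H\"older regularity was
shown in \cite{asatryan}. We use that each $C^{j,\alpha}$, $j\geq0$, contains
$C^{j+1}$ and is closed under products and under quotients with positive
denominator. This follows from the mean value theorem and the product and
quotient rules.

For $0\leq i\leq d$, let
\[
  g_i(x_1,\dots,x_i)=\int_\Omega f(x_1,\dots,x_i,u_{i+1},\dots,u_d)\dd u>0
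\]
be the marginal densities, so that $g_0=1$ and $g_d=f$. Define
$R=(R_1,\dots,R_d)$ by
\begin{align*}
  R_i(x)&=\frac1{g_{i-1}(x_1,\dots,x_{i-1})}
  \int_0^{x_i}g_i(x_1,\dots,x_{i-1},r)\dd r\\
  &=\frac{x_i}{g_{i-1}(x_1,\dots,x_{i-1})}
  \int_\Omega f(x_1,\dots,x_{i-1},u_ix_i,u_{i+1},\dots,u_d)\dd u .
\end{align*}
As functions of $x$, the integrands of both integrals over $\Omega$ are bounded
in $C^{k,\alpha}$ uniformly in $u$. Differentiation under the integral sign
therefore gives $g_i\in C^{k,\alpha}$ and $R\in C^{k,\alpha}$.

The component $R_i$ depends only on $x_1,\dots,x_i$. In the variable $x_i$ it has
the derivative $g_i/g_{i-1}>0$ and increases from $0$ to $1$. So $R(x)=z$ can be
solved uniquely, one coordinate after the other, and $R$ is a bijection of
$\Omega$ that maps the interior onto itself. Its inverse $\phi_0=R^{-1}$ is
continuous because $\Omega$ is compact. The matrix $J_R$ is triangular, and
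\[
  \det J_R=\prod_{i=1}^d\frac{g_i}{g_{i-1}}=f .
\]

Finally, we check that $\phi_0\in C^{k,\alpha}$. By Cramer's rule, the matrix
$G=(J_R)^{-1}$ has entries in $C^{k-1,\alpha}$. In the interior of $\Omega$, the
inverse function theorem gives $J_{\phi_0}=G\circ\phi_0$. As $G$ is bounded,
$\phi_0$ is Lipschitz on $\Omega$. For $b\in C^1$, the chain rule reads
$J_{b\circ\phi_0}=(J_b\,G)\circ\phi_0$. By induction on $j=1,\dots,k$, every
partial derivative of $\phi_0$ of order $j$ thus has the form $b\circ\phi_0$ with
$b\in C^{k-j,\alpha}$. These functions are continuous on all of $\Omega$. For
$j=k$ they are $\alpha$-H\"older, because $b$ is $\alpha$-H\"older and $\phi_0$
is Lipschitz. \qed

\end{document}
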